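# The Worst-Case Size of Supply-Affine LMI Tests for Dissipativity of Linear Periodic Jump-Flow Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity of a sampled-data system with respect to a given quadratic supply can be certified by one linear matrix inequality (LMI), but the supply enters that LMI through a matrix exponential. In this paper, we determine the cost of making the test affine in the supply. A test may accept only supplies for which the system is dissipative. It must accept every supply of norm at most one that has continuous-time input weight at least $\mu$ and dissipation margin $\varepsilon$, where $0<\varepsilon\le\mu\le1/3$. We prove that every linear periodic jump-flow system has such a test with $O(\log(1/\mu)+\log\log(1/\varepsilon))$ LMIs of bounded order, where the constants depend on the system. We then give a stable system with four states for which every test needs this many matrix entries, up to a constant factor. Hence no exact supply-affine LMI exists in general. The worst-case size is $\Theta(\log\log(1/\varepsilon))$ for fixed $\mu$, and $\Theta(\log(1/\varepsilon))$ if the input weight is unrestricted.

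## 1 Introduction

For a linear time-invariant system, dissipativity is expressed by a linear matrix inequality (LMI) that is affine in both the storage function and the supply function (Willems 1972). Gains, passivity indices and multipliers can therefore be optimized together in one semidefinite program.

Sampled-data control systems can be modelled as linear periodic jump-flow (LPJF) systems, for which this LMI becomes a differential LMI (DLMI). Building on Heemels et al. (2013), Spin and Donkers (2023) reduce the DLMI to a single LMI and use it for analysis and synthesis. Their reduction has two limitations. The flow supply enters through the exponential of a Hamiltonian matrix, so that even a gain has to be optimized by bisection. Moreover, the weight $M_2$ on the continuous-time input must be positive definite, which they arrange in their passivity example by adding a small feedthrough term.

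Affine dependence on the supply can be kept by restricting the unknown of the DLMI to piecewise linear or polynomial functions, see, e.g., (Briat 2013, Holicki and Scherer 2019, Geromel 2023). The LMIs then grow with the required accuracy. We know of no earlier result that determines how fast the smallest possible LMIs must grow. The closest results concern the logarithm. Fawzi et al. (2019) approximate the logarithm of a positive definite matrix with $O(\sqrt{\log(1/\varepsilon)})$ LMIs. They also report unpublished work of Glineur that uses the arithmetic-geometric mean (AGM) in the scalar case. These constructions compose concave monotone maps, a structure that the exponential of a nonsymmetric Hamiltonian matrix lacks.

In this paper, we determine how far the two limitations can be removed. For normalized supplies with $M_2\succeq\mu I$ and margin $\varepsilon$, where $0<\varepsilon\le\mu\le1/3$, the worst-case size of a supply-affine test is of order

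$$\ell:=\log(1/\mu)+\log\log(1/\varepsilon).$$

The upper bound (Theorem 3.1) holds for every LPJF system, without assumptions on stability, controllability or the sign of the output weights. It is an existence result with large system-dependent constants, and we do not propose it as a numerical method. The lower bound (Theorem 4.1) allows arbitrary real coefficients and any number of auxiliary variables. It uses only supplies from the class considered by Spin and Donkers.

Several tools are borrowed. The upper bound uses the AGM computation of the logarithm (Brent 1976, Borwein and Borwein 1984), block-triangular exponentials (Van Loan 1978), and the interval doubling familiar from Riccati equations. It also uses the idea of proving Jensen's inequality for moment functionals (Lasserre 2009, Helton and Nie 2010). The main new step is Lemma 3.3, which certifies concavity of the optimal cost although the individual steps of its computation are not concave. The lower bound uses a degree argument of the kind in (Gouveia et al. 2013, Fawzi and Safey El Din 2018).

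**Nomenclature.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The norm and inner product of signals are $\|\cdot\|_{\mathcal L_2}$ and $\langle\cdot,\cdot\rangle$. The value of a quadratic form $W$ at $v$ is $W[v]$. Forms on a subspace are identified with symmetric matrices through an orthonormal basis.

## 2 Problem Formulation

We consider the LPJF system

$$\dot x=Ax+Bw\quad\text{on }(t_k,t_{k+1}],\qquad x(t_k^+)=A_dx(t_k)+B_dw_d[k],\tag{1}$$

with $t_k=kh$, $x\in\mathbb R^n$ and $w\in\mathbb R^m$. A *trajectory* on $[0,t]$ is a solution $\zeta=(x,w)$ of the flow equation with $w\in\mathcal L_2$. The flow supply is $\zeta^\top M\zeta$, where

$$M=\begin{bmatrix}M_1&M_3\\M_3^\top&M_2\end{bmatrix},\qquad q_M(\zeta,\zeta')=\int\zeta^\top M\zeta'\,dt,\qquad q_M(\zeta)=q_M(\zeta,\zeta).$$

The jump supply is the quadratic form in $(x,w_d)$ with matrix $N$. Supplies given by weights $(Q,S,R)$ on inputs and outputs are included, because $(M,N)$ depends linearly on these weights.

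Let $\mathcal F$ be the convex cone of triples of symmetric matrices $(M,P_0,P_h)$ such that

$$x(h)^\top P_hx(h)-x(0)^\top P_0x(0)\le q_M(\zeta)\tag{2}$$

for all trajectories on $[0,h]$. Let $\mathcal D$ be the convex cone of supplies $(M,N)$ for which some $P_0,P_h$ satisfy (2) and

$$\begin{bmatrix}A_d&B_d\end{bmatrix}^\top P_0\begin{bmatrix}A_d&B_d\end{bmatrix}-\operatorname{diag}(P_h,0)\preceq N.\tag{3}$$

A supply has *margin* $\varepsilon$ if $(M-\varepsilon I,N-\varepsilon I)\in\mathcal D$.

For $M_2\succ0$, condition (2) is equivalent to the DLMI

$$\begin{bmatrix}\dot P+A^\top P+PA&PB\\B^\top P&0\end{bmatrix}\preceq M,\qquad P(0)\preceq P_0,\quad P(h)=P_h.$$

Indeed, integrating the DLMI gives (2). Conversely, solve the associated Riccati equation backwards from $P_h$. Where the solution exists, $\xi^\top P(t)\xi$ is the maximum of $x(h)^\top P_hx(h)-\int_t^h\zeta^\top M\zeta$ subject to $x(t)=\xi$. Taking $w=0$ bounds this from below. Extending trajectories to $[0,t]$ with $w=0$ and using (2) bounds it from above. So $P$ exists on $[0,h]$, and $P(0)\preceq P_0$.

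An *LMI set* is a set of the form $\{\xi:\exists y,\ L_i(\xi,y)\succeq0\text{ for all }i\}$, where the $L_i$ are finitely many affine maps into symmetric matrices of orders $d_i$. The *size* of this description is its number of entries, $\sum_id_i^2$. We put

$$\mathcal M=\{M:\|M\|\le1,\ M_2\succeq\mu I\}.$$

**Definition 2.1.** Let $0<\varepsilon\le\mu\le1/3$. A *$(\mu,\varepsilon)$-test* for (1) is an LMI set $\mathcal T\subseteq\mathcal D$ that contains every supply with $M\in\mathcal M$, $\|N\|\le1$ and margin $\varepsilon$.

Applying (2) to short pulses shows that it forces $M_2\succeq0$. Margin $\varepsilon$ therefore implies $M_2\succeq\varepsilon I$, and $\mu=\varepsilon$ is the case of an unrestricted input weight.

## 3 Construction of Small Tests

In this section, we prove the upper bound. The end points $v=(x(0),x(t))$ of trajectories on $[0,t]$ form a subspace $\mathcal V_t$, on which we define

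$$W_t(M)[v]=\inf\{q_M(\zeta):\zeta\text{ has end points }v\}.$$

We will approximate the concave map $M\mapsto W_\tau(M)$ for a short time $\tau=2^{-k}h$, and then double the interval $k$ times.

The letter $c$ denotes positive constants that depend only on $A,B,h$ and may change from line to line. We take $k=\lceil c_0\ell\rceil$, where $c_0$ is chosen last and no $c$ depends on it. We may thus assume finitely many conditions of the form $\tau\le e^{-c\ell}$, which include $\tau\le\mu^c$ and $\tau\le1/c$. We use these without further comment.

### 3.1 The Flow on a Short Interval

All trajectories in this subsection are on $[0,\tau]$. A *loop* is a trajectory with $x(0)=x(\tau)=0$. The inputs of loops form the space $\mathcal B=\{w:\int e^{-At}Bw\,dt=0\}$, and $\Pi$ is the orthogonal projection onto $\mathcal B$.

A *costate* $p$ of a trajectory $\zeta$, and its *residual* $e$, are defined by

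$$\dot p=-A^\top p+M_1x+M_3w,\qquad e=M_3^\top x+M_2w-B^\top p.\tag{4}$$

Differentiating $p^\top x'$ shows that

$$q_M(\zeta,\zeta')=\langle e,w'\rangle\quad\text{for every loop }\zeta'=(x',w').\tag{5}$$

For $M\in\mathcal M$ and $\eta=(x,p)$, the flow equation and (4) are together equivalent to

$$\dot\eta=H\eta+B_He,\qquad w=C_H\eta+M_2^{-1}e,\tag{6}$$

where

$$H=\begin{bmatrix}A-BM_2^{-1}M_3^\top&BM_2^{-1}B^\top\\M_1-M_3M_2^{-1}M_3^\top&-(A-BM_2^{-1}M_3^\top)^\top\end{bmatrix},\qquad B_H=\begin{bmatrix}B\\M_3\end{bmatrix}M_2^{-1},$$

and $C_H=(JB_H)^\top$ with $J=\begin{bmatrix}0&-I\\I&0\end{bmatrix}$. Here $H$ is the Hamiltonian matrix used by Spin and Donkers, and $JH=-H^\top J$.

Loops satisfy $\|x\|_{\mathcal L_2}\le c\tau\|w\|_{\mathcal L_2}$, so that

$$\tfrac\mu2\|w\|_{\mathcal L_2}^2\le q_M(\zeta)\le2\|w\|_{\mathcal L_2}^2\qquad(M\in\mathcal M).\tag{7}$$

Hence $W_\tau(M)[v]$ has a unique minimizer, which is linear in $v$. Furthermore,

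$$K_M(e)=\max_{\text{loops }\zeta}\ \big(2\langle e,w\rangle-q_M(\zeta)\big)$$

is a quadratic form on $\mathcal L_2$ with

$$\tfrac12\|\Pi e\|_{\mathcal L_2}^2\le K_M(e)\le\tfrac2\mu\|e\|_{\mathcal L_2}^2.\tag{8}$$

The next lemma gives a formula for the gap between $W_\tau$ and any of its tangents.

**Lemma 3.1.** *There are an integer $\nu\ge1$, depending only on $A,B,h$, and matrices $Z_M$, $M\in\mathcal M$, with $\|Z_M\|\le\tau^{-\nu}$, for which the following holds. Let $\bar M\in\mathcal M$, let $v\in\mathcal V_\tau$ be a unit vector, and let $\bar\zeta$ attain $W_\tau(\bar M)[v]$. Then there are $C\in\mathbb R^{3n\times3n}$ with $\|C\|\le\mu^{-c}$, a function $\varphi(t)=e^{Ct}\varphi(0)$ with $\|\varphi(0)\|=1$, and matrices $V_M,E_M$ that are linear in $M$, such that for all $M\in\mathcal M$ and $E\in\mathbb R^{m\times3n}$:*

*(a) $V_MC=HV_M+B_HE_M$ and $E_M\varphi\in\mathcal B$;*

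*(b) $\|E_M\|\le\tau^{-\nu}$ and $\|E\varphi\|_{\mathcal L_2}\ge\tau^\nu\|E\|_F$;*

*(c) $q_M(\bar\zeta)-W_\tau(M)[v]=K_M(E_M\varphi)$;*

*(d) $K_M(E\varphi)=\Phi_M(e^{\tau\mathbf A(M,E)})$, where*

$$\mathbf A(M,E)=\begin{bmatrix}-C^\top&E^\top C_H&E^\top M_2^{-1}E\\0&H&B_HE\\0&0&C\end{bmatrix},\qquad\Phi_M(F)=\varphi(\tau)^\top(F_{13}+F_{12}Z_MF_{23})\varphi(0).$$

**Proof.** The Gramian $\Gamma=\int_0^\tau e^{-At}BB^\top e^{-A^\top t}dt$ has the reachable subspace $\mathcal R$ as its range. Its determinant on $\mathcal R$ is a nonzero analytic function of $\tau$, so its pseudoinverse satisfies $\|\Gamma^+\|\le\tau^{-c}$. Each $v\in\mathcal V_\tau$ is therefore the pair of end points of a trajectory of $\mathcal L_2$-norm at most $\tau^{-c}\|v\|$. By (7), the minimizer obeys a bound of the same form.

For any trajectory $\zeta$, let $e^0$ be the residual obtained with $p(0)=0$. We call the costate with $p(0)=\Gamma^+\int e^{-At}Be^0dt$ *canonical*. Its residual $e$ lies in $\mathcal B$. Both $p$ and $e$ are bilinear in $(M,\zeta)$, and

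$$\|p(0)\|+\|e\|_{\mathcal L_2}\le\tau^{-c}\|M\|\,\|\zeta\|_{\mathcal L_2}.$$

If $\zeta$ is a minimizer for $M$, then (5) gives $e\perp\mathcal B$, so that $e=0$.

Define $Z_M(\xi,\xi')$ as the initial value $\eta(0)$, with canonical costate, of the minimizer whose end points are $0$ and minus the orthogonal projection of $\xi$ onto $\mathcal R$. This is a linear map with $\|Z_M\|\le\tau^{-c}$.

Now let $p_M$ and $e_M$ be the canonical costate and residual of $\bar\zeta=(\bar x,\bar w)$ for the supply $M$. By (6) at $\bar M$ and by (4), all components of $\bar\zeta$, $p_M$ and $e_M$ solve $\chi(d/dt)f=0$, where

$$\chi(s)=\det(sI-H(\bar M))\det(sI+A^\top).$$

Let $\varphi=(\varphi_0,\dots,\varphi_{3n-1})^\top$ be the fundamental system with $\varphi_i^{(j)}(0)=\delta_{ij}$ for $j<3n$. Then $\dot\varphi=C\varphi$ for a companion matrix with $\|C\|\le\mu^{-c}$. Write $(\bar x,p_M)=V_M\varphi$ and $e_M=E_M\varphi$. Statement (a) now follows from (6) and $e_M\in\mathcal B$.

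We have $|\varphi_i(t)-t^i/i!|\le\mu^{-c}t^{3n}$. Rescaling $[0,\tau]$ to $[0,1]$ gives

$$\|E\varphi\|_{\mathcal L_2}\ge\big(c^{-1}\tau^{3n-1/2}-\mu^{-c}\tau^{3n+1/2}\big)\|E\|_F\ge\tau^{3n}\|E\|_F.$$

Together with $\|e_M\|_{\mathcal L_2}\le\tau^{-c}$, this proves (b) for a suitable $\nu$. Statement (c) follows from (5), since the trajectories with end points $v$ are $\bar\zeta-\zeta$ with $\zeta$ a loop.

For (d), let $e=E\varphi$ and $F=e^{\tau\mathbf A(M,E)}$. Let $(y,\eta,\varphi)$ solve the linear system with matrix $\mathbf A(M,E)$ from the initial value $(0,\eta_0,\varphi(0))$, and define $w$ by (6). This gives a trajectory with residual $e$.

For $\eta_0=0$, its final state $x(\tau)$ is the first block of $F_{23}\varphi(0)$ and lies in $\mathcal R$. For $\eta_0=Z_MF_{23}\varphi(0)$, the trajectory is therefore a loop. By (5), this loop attains $K_M(e)$, and $K_M(e)=\langle e,w\rangle$. Finally, $\frac d{dt}(\varphi^\top y)=e^\top w$, so $\langle e,w\rangle=\varphi(\tau)^\top y(\tau)=\Phi_M(F)$. $\square$

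### 3.2 A Short Recursion for the Logarithm

Fix $r=6\nu+6$, and write

$$\lambda(z):=\log(1+z)=\lambda_r(z)+z^r\psi(z),$$

where $\lambda_r$ is the Taylor polynomial of degree $r$. We will show that $\psi$ can be approximated by a short and well-conditioned recursion. Two classical facts are needed.

- The AGM of $1$ and $b$ satisfies $\pi/(2\operatorname{agm}(1,b))=\log(4/b)+O(b^2\log(1/b))$ as $b\downarrow0$ (Borwein and Borwein 1984).
- There is an absolute constant $\vartheta\in(0,1)$ with the following property. If $f$ is analytic with $|f|\le K$ on $|z|<2R$, and $|f|\le\delta K$ on $[0,R]$ with $\delta\le1$, then $|f|\le\delta^\vartheta K$ on $|z|\le R$. This is the two-constants theorem on a slit disc (Ransford 1995).

**Lemma 3.2.** *There are $L\le c\ell$, $0<\Lambda\le e^{c\ell}$ and analytic functions $g_0=z,g_1,\dots,g_L$ on $|z|<1/2$, with real Taylor coefficients, such that:*

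*(a) $g_i(0)=0$ and $|g_i|\le c$;*

*(b) each $g_i$, $i\ge1$, is a linear combination of functions $g_j$ with $j<i$ and products $g_jg_l$ with $j,l\le i$, having at most $c$ terms and coefficients of modulus at most $c$;*

*(c) $|\psi-\Lambda g_L|\le\varepsilon$ on $|z|\le1/4$.*

**Proof.** For an integer $j\ge1$, put $q=2^{-2^j}$ and $d=2j+1$. Run $d$ steps of

$$a_0=1,\quad b_0=q(1+z),\qquad a_{i+1}=\tfrac12(a_i+b_i),\quad b_{i+1}=\sqrt{a_ib_i}.$$

The set $\{\operatorname{Re}u\ge1/2,\ |u|\le3/2\}$ is convex. It is also closed under principal geometric means, because the cosine is log-concave. It therefore contains all values of $a_i/a_i(0)$ and $b_i/b_i(0)$. Consequently,

$$\alpha_i=a_i/a_i(0)-1,\qquad\beta_i=b_i/b_i(0)-1,\qquad\phi=1-a_d(0)/a_d$$

satisfy (a). They satisfy (b) because $\alpha_0=0$, $\beta_0=z$ and

$$\alpha_{i+1}=t_i\alpha_i+(1-t_i)\beta_i,\qquad2\beta_{i+1}=\alpha_i+\beta_i+\alpha_i\beta_i-\beta_{i+1}^2,\qquad\phi=\alpha_d-\alpha_d\phi,$$

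with constants $t_i\in[0,1]$.

For $z\in[0,1/4]$, the ratios $s_i=b_i/a_i\in(0,1]$ obey $s_{i+1}\ge\sqrt{s_i}$ and $1-s_{i+1}\le(1-s_i)^2$. Thus $s_j\ge1/2$ and $1-s_d\le q^2$. Since the AGM lies between $b_d$ and $a_d$, we get $|\pi/(2a_d)-\log(4/b_0)|\le cq$.

Let $\Lambda=\pi/(2a_d(0))\le c2^j$. Subtracting the last estimate at $z$ from the one at $0$ gives $|\Lambda\phi-\lambda|\le cq$ on $[0,1/4]$. By the two-constants theorem, $|\Lambda\phi-\lambda|\le c2^jq^\vartheta$ on $|z|\le1/4$.

For functions vanishing at zero, define $\mathsf Sg=g/z-g'(0)$, so that $\psi=\mathsf S^r\lambda$. By the Schwarz lemma, $\mathsf S$ increases the supremum on either of our discs by a factor of at most $8$. Moreover, $\mathsf Sz=0$ and

$$\mathsf S(fg)=f\,\mathsf Sg+g'(0)f.$$

Appending $\mathsf Sg_1,\dots,\mathsf Sg_L$ to a list that satisfies (a) and (b) thus preserves these properties, with a larger constant. Doing so $r$ times yields a list of length at most $cj$ that ends in $\mathsf S^r\phi$. The error in (c) is at most $c2^jq^\vartheta$, which is below $\varepsilon$ for some $j\le\log_2\log(1/\varepsilon)+c$. $\square$

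### 3.3 Jensen's Inequality for Moment Functionals

Let $\mathcal U$ be a $d$-dimensional space of bounded real functions on $\mathcal M$ that contains $1$. By Auerbach's lemma, it has a basis $u=(u_1,\dots,u_d)^\top$ with $\|u_i\|_\infty=1$ in which every $\alpha\in\mathcal U$ has coordinates of modulus at most $\|\alpha\|_\infty$. We fix such a basis.

A linear functional $\mathbb E$ with $\mathbb E[1]=1$ is *admissible on $\mathcal U$* if

$$\mathbb E[(1\pm u_i)uu^\top]\succeq0,\qquad i=1,\dots,d.\tag{9}$$

These are $2d$ LMIs of order $d$ in $\mathbb E$, and evaluation at any point of $\mathcal M$ satisfies them. They imply $|\mathbb E[u_if^2]|\le\mathbb E[f^2]$ for $f\in\mathcal U$. By polarization and scaling,

$$\mathbb E[f^2]\ge0,\qquad|\mathbb E[\alpha fg]|\le d\,\|\alpha\|_\infty\,\mathbb E[f^2]^{1/2}\,\mathbb E[g^2]^{1/2}\qquad(\alpha,f,g\in\mathcal U).\tag{10}$$

In particular, $|\mathbb E[\alpha]|$ and $\mathbb E[\alpha^2]^{1/2}$ are at most $d\|\alpha\|_\infty$.

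We now choose the spaces. By (8), there are matrices $R_M$, bounded on $\mathcal M$, such that

$$K_M(e)-\tfrac12\|\Pi e\|_{\mathcal L_2}^2=\|R_M\operatorname{coef}(e)\|^2\tag{11}$$

for all $\mathbb R^m$-valued polynomials $e$ of degree below $r$, where $\operatorname{coef}(e)$ is the coefficient vector. Let $\mathcal P$ be the space of functions on $\mathcal M$ that are polynomials of degree at most $7r$ in the entries of $M$, $M_2^{-1}$, $Z_M$, $R_M$ and $W_\tau(M)$.

For $1\le i\le L$, let $\mathcal G_i$ consist of $g_i$, the terms of its recursion in Lemma 3.2(b), and their factors. Let

$$\mathcal G_0=\{g_L\}\cup\{z^i\psi^j:0\le i\le r^2,\ 0\le j\le r\}.$$

Let $\mathcal U_i$ be spanned by $\mathcal P$ and by the products of elements of $\mathcal P$ with entries of $f(e^{\tau H}-I)$, for $f\in\mathcal G_i$. Then $\dim\mathcal U_i\le c$.

We consider functionals $\mathbb E$ on the finite-dimensional space spanned by the products of three functions from the same $\mathcal U_i$. We call $\mathbb E$ *admissible* if it is admissible on each of $\mathcal U_0,\dots,\mathcal U_L$. This takes at most $c\ell$ LMIs of order at most $c$.

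**Lemma 3.3.** *If $\mathbb E$ is admissible and $\bar M:=\mathbb E[M]\in\mathcal M$, then*

$$\mathbb E[W_\tau(M)]\preceq W_\tau(\bar M)+\tau^2\varepsilon I.$$

**Proof.** Fix a unit vector $v\in\mathcal V_\tau$ and apply Lemma 3.1. Note that $C$ and $\varphi$ do not depend on the variable $M$. Put $\mathbf A=\mathbf A(M,E_M)$ and $X=\mathbb E\|E_M\|_F^2\ge0$. Since $\mathbb E[q_M(\bar\zeta)]=W_\tau(\bar M)[v]$, we have to prove

$$\mathbb E[\Phi_M(e^{\tau\mathbf A})]\ge-\tau^2\varepsilon.\tag{12}$$

We will use two observations. First, $\|\tau\mathbf A(M,E)\|\le\tau^{1/2}$ if $\|E\|\le1$. Second, in any power series in $\tau\mathbf A(M,E)$, the diagonal blocks are independent of $E$, the blocks $12$ and $23$ are linear in $E$, and the block $13$ is quadratic in $E$.

*Step 1: The truncated exponential.* Let $T$ be the Taylor polynomial of $\exp$ of degree $r-1$, and let $\hat\varphi(t)=T(tC)\varphi(0)$. Define the quadratic form $\Delta_M(E)$ by

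$$\Phi_M\big(T(\tau\mathbf A(M,E))\big)=\|R_M\operatorname{coef}(E\hat\varphi)\|^2+\tfrac12\|\Pi E\varphi\|_{\mathcal L_2}^2+\Delta_M(E).$$

Its coefficients, as functions of $M$, lie in $\mathcal P$. For $\|E\|\le1$, the left side differs from $K_M(E\varphi)$ by at most $c\tau^{r/2-\nu}$, by Lemma 3.1(d). Also $\|\varphi-\hat\varphi\|\le c\tau^{r/2}$ on $[0,\tau]$. By (8) and (11), the coefficients of $\Delta_M$ are therefore bounded by $c\tau^{r/2-\nu}$.

Now set $E=E_M$ and apply $\mathbb E$. The first term on the right is a sum of squares of elements of $\mathcal P$. In the second, $\Pi$ can be dropped by Lemma 3.1(a), and $\|E\varphi\|_{\mathcal L_2}^2-\tau^{2\nu}\|E\|_F^2$ is a nonnegative quadratic form with constant coefficients. Using (10) for the third term, we obtain

$$\mathbb E[\Phi_M(T(\tau\mathbf A))]\ge\big(\tfrac12\tau^{2\nu}-c\tau^{r/2-\nu}\big)X.\tag{13}$$

*Step 2: Product rules.* Let $\mathbf G=e^{\tau\mathbf A}-I$, whose diagonal blocks have norm at most $2\tau^{1/2}$. For $f\in\operatorname{span}\mathcal G_i$, denote the blocks of $f(\mathbf G)$ by $f_{ab}$. We claim that all their entries lie in $\mathcal U_i$.

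Put $U_M=(JV_M)^\top$. Multiplying the identity in Lemma 3.1(a) by $J$ and transposing gives $E_M^\top C_H=C^\top U_M+U_MH$. Hence

$$\mathbf A=\mathbf T\begin{bmatrix}-C^\top&0&Y_M\\0&H&0\\0&0&C\end{bmatrix}\mathbf T^{-1},\qquad\mathbf T=\begin{bmatrix}I&U_M&0\\0&I&V_M\\0&0&I\end{bmatrix},$$

with $Y_M=E_M^\top(C_HV_M+M_2^{-1}E_M)$. In $\mathbf T^{-1}f(\mathbf G)\mathbf T$, the middle block is $f(e^{\tau H}-I)$, the block $13$ is linear in $Y_M$ with constant coefficients, and all other blocks are constant. Since $U_M$ and $V_M$ are linear in $M$, the claim follows.

We can thus define three seminorms on each $\operatorname{span}\mathcal G_i$:

$$|f|_0=\sup_{M\in\mathcal M}\max_a\|f_{aa}\|,\qquad|f|_1=\mathbb E\big[\|f_{12}\|_F^2+\|f_{23}\|_F^2\big]^{1/2},\qquad|f|_2=\|\mathbb E[f_{13}]\|.$$

Their values do not depend on $i$. If $f$, $g$ and $fg$ belong to the same $\operatorname{span}\mathcal G_i$, then $|fg|_0\le|f|_0|g|_0$ and

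$$\begin{aligned}|fg|_1&\le c\,(|f|_0|g|_1+|f|_1|g|_0),\\|fg|_2&\le c\,(|f|_0|g|_2+|f|_1|g|_1+|f|_2|g|_0).\end{aligned}\tag{14}$$

For the first inequality, apply (10) to

$$\|(fg)_{23}\|_F^2=\operatorname{tr}\big[(fg)_{23}^\top(f_{22}g_{23}+f_{23}g_{33})\big]$$

and to its analogue for the block $12$. For the second, apply (10) to $(fg)_{13}=f_{11}g_{13}+f_{12}g_{23}+f_{13}g_{33}$, noting that $f_{11}$ and $g_{33}$ do not depend on $M$.

*Step 3: The recursion.* Lemma 3.2(a) gives $|g_i|_0\le c\tau^{1/2}$. Let $m_i=\max_{j\le i}|g_j|_1$ and $m_i'=\max_{j\le i}|g_j|_2$. By Lemma 3.2(b) and (14),

$$m_i\le cm_{i-1}+c\tau^{1/2}m_i,\qquad m_i'\le cm_{i-1}'+c\tau^{1/2}m_i'+cm_i^2.$$

We absorb the terms containing $\tau^{1/2}$ and iterate. With $z$ denoting the identity function, this gives

$$|g_L|_1\le e^{c\ell}|z|_1,\qquad|g_L|_2\le e^{c\ell}(|z|_2+|z|_1^2).\tag{15}$$

Define

$$\Xi=\tau^{-1}|z|_1^2+\tau^{-1/2}|z|_2+\tau^{-2\nu}\varepsilon,\qquad\|f\|_*=|f|_0+\Xi^{-1/2}|f|_1+\Xi^{-1}|f|_2.$$

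Then $\|z\|_*\le c\tau^{1/2}$, and (14) gives $\|fg\|_*\le c\|f\|_*\|g\|_*$. By (15), $\|\Lambda g_L\|_*\le e^{c\ell}\tau^{1/2}\le1$.

Consider the error $f=\psi-\Lambda g_L$. The function $u\mapsto f(e^u-1)$ is bounded by $\varepsilon$ on $|u|\le1/5$. By Cauchy's estimates, its value at $\tau\mathbf A(M,E)$ has norm at most $2\varepsilon$ if $\|E\|\le1$. Homogeneity in $E$ and Lemma 3.1(b) give

$$\|f_{aa}\|\le2\varepsilon,\qquad\|f_{12}\|,\|f_{23}\|\le2\varepsilon\tau^{-\nu},\qquad\|f_{13}\|\le2\varepsilon\tau^{-2\nu}$$

on $\mathcal M$. So $\|f\|_*\le c$ by (10). It follows that $\|\psi\|_*\le c$, and hence

$$\|z^i\psi^j\|_*\le c\tau^{i/2}\qquad(i\le r^2,\ j\le r).\tag{16}$$

*Step 4: The remainder.* Since $\lambda(\mathbf G)=\tau\mathbf A$, inequality (10) gives $|\lambda|_1^2\le c\tau X$ and $|\lambda|_2\le c\tau^{1/2}X$. By (16), $\|z-\lambda\|_*\le c\tau$. Therefore

$$|z|_1^2\le c\tau X+c\tau^2\Xi,\qquad|z|_2\le c\tau^{1/2}X+c\tau\Xi.$$

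Substituting into the definition of $\Xi$ and absorbing the small multiples of $\Xi$ yields

$$\Xi\le c(X+\tau^{-2\nu}\varepsilon).\tag{17}$$

Let $\rho=1+z-T(\lambda)$, so that $\rho(\mathbf G)=e^{\tau\mathbf A}-T(\tau\mathbf A)$. The polynomial $1+z-T(\lambda_r)$ is divisible by $z^r$. Thus $\rho$ is a fixed linear combination of monomials $z^i\psi^j\in\mathcal G_0$ with $i\ge r$, and $\|\rho\|_*\le c\tau^{r/2}$. The difference $\Phi_M(e^{\tau\mathbf A})-\Phi_M(T(\tau\mathbf A))$ equals

$$\varphi(\tau)^\top\big(\rho_{13}+\rho_{12}Z_M\mathbf G_{23}+\mathbf G_{12}Z_M\rho_{23}-\rho_{12}Z_M\rho_{23}\big)\varphi(0).$$

By (10), its image under $\mathbb E$ has modulus at most

$$c|\rho|_2+c\tau^{-\nu}|\rho|_1(|z|_1+|\rho|_1)\le c\tau^{r/2-\nu}\Xi.$$

Combining this with (13), (17) and $r/2=3\nu+3$, we arrive at

$$\mathbb E[\Phi_M(e^{\tau\mathbf A})]\ge\big(\tfrac12-c\tau^3\big)\tau^{2\nu}X-c\tau^3\varepsilon\ge-\tau^2\varepsilon,$$

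which is (12). $\square$

### 3.4 The Dissipativity Test

**Theorem 3.1.** *For every LPJF system (1), there is a constant $\bar c$ such that the following holds for all $0<\varepsilon\le\mu\le1/3$.*

*(a) Some LMI set contained in $\mathcal F$ contains every $(M,P_0,P_h)$ with $M\in\mathcal M$ and $(M-\varepsilon I,P_0,P_h)\in\mathcal F$.*

*(b) The system has a $(\mu,\varepsilon)$-test.*

*In both cases, $\bar c\,(\log(1/\mu)+\log\log(1/\varepsilon))$ LMIs of order at most $\bar c$ suffice.*

**Proof.** For (a), accept $(\bar M,P_0,P_h)$ if $\bar M\in\mathcal M$ and there are an admissible $\mathbb E$ with $\mathbb E[M]=\bar M$ and quadratic forms $S_j$ on $\mathcal V_{2^j\tau}$, $0\le j\le k$, such that

$$\begin{aligned}S_0&\preceq\mathbb E[W_\tau(M)]-\tau^2\varepsilon I,\\S_{j+1}[x_0,x_2]&\le S_j[x_0,x_1]+S_j[x_1,x_2]&&\text{for }(x_0,x_1),(x_1,x_2)\in\mathcal V_{2^j\tau},\ j<k,\\x_1^\top P_hx_1-x_0^\top P_0x_0&\le S_k[x_0,x_1]&&\text{for }(x_0,x_1)\in\mathcal V_h.\end{aligned}$$

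Each displayed condition is an LMI of order at most $3n$. Equalities are written as pairs of inequalities. In total there are at most $c\ell$ LMIs of order at most $c$.

Suppose the conditions hold. Lemma 3.3 gives $S_0\preceq W_\tau(\bar M)$. By induction on $j$, we have $S_j[v]\le q_{\bar M}(\zeta)$ for every trajectory on $[0,2^j\tau]$ with end points $v$. This yields (2).

Conversely, let $\bar M\in\mathcal M$, put $M'=\bar M-\varepsilon I$, and suppose $(M',P_0,P_h)\in\mathcal F$. Extending trajectories with $w=0$ and using (2) shows that $W_t(M')$ is finite for $t\le h$. Being a finite partial infimum of a quadratic form, it is a quadratic form. Take $S_j=W_{2^j\tau}(M')$, and let $\mathbb E$ be evaluation at $\bar M$.

The second condition holds by concatenation of trajectories, and the third by (2). For the first, note that

$$\max_{[0,\tau]}\|x\|^2\le\tfrac2\tau\|x\|_{\mathcal L_2}^2+2\tau\|\dot x\|_{\mathcal L_2}^2\le\tfrac c\tau\,q_I(\zeta).$$

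Hence $W_\tau(I)\succeq\tau^2I$, and $W_\tau(\bar M)\succeq W_\tau(M')+\tau^2\varepsilon I$.

For (b), add the LMI (3) and treat $P_0,P_h$ as auxiliary variables. $\square$

## 4 Application to Passivity-Type Supplies

In this section, we show that neither term in Theorem 3.1 can be improved. One example establishes both lower bounds.

### 4.1 Two Damped Masses with a Sampled Output

We identify $\mathbb R^2$ with $\mathbb C$, take $h=1$, and consider

$$\dot x_1=-x_1+w,\quad\dot x_2=0,\qquad x_1(t_k^+)=x_2(t_k^+)=x_1(t_k).\tag{18}$$

This is an exponentially stable system with four real states. It describes two damped masses with forces $w$ and velocities $z_c=x_1$. The discrete output $z_d=x_1-x_2$ is the backward difference of the sampled velocities.

For real $\omega$ and $\theta$, let $(M_\omega,N_\theta)$ represent the supplies

$$s_c=|w|^2+2\operatorname{Re}\big(\bar w\,(\tfrac12\omega^2-i\omega)z_c\big),\qquad s_d=-\theta|z_d|^2.$$

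For $\theta\ge0$, these satisfy the conditions $M_2\succ0$, $R_c\preceq0$ and $R_d\preceq0$ of Spin and Donkers. Define

$$\theta_*(\omega)=\frac{\sinh1}{2(\cosh1-\cos\omega)}.$$

This function oscillates between $\frac12\tanh\frac12\approx0.23$ and $\frac12\coth\frac12\approx1.08$, and it stays below $\coth1$.

**Lemma 4.1.** *For system (18), $(M_\omega,N_\theta)\in\mathcal D$ if and only if $\theta\le\theta_*(\omega)$. If $\Omega\ge1$, $0\le\omega\le\Omega$, $0<\delta<1$ and $0\le\theta\le(1-\delta)\theta_*(\omega)$, then this supply has margin $\delta/(11\Omega^2)$.*

**Proof.** Substituting $w=\dot x_1+x_1$ gives

$$s_c=g+\kappa\tfrac d{dt}|x_1|^2,\qquad g=|\dot x_1-i\omega x_1|^2+|x_1|^2,\qquad\kappa=1+\tfrac12\omega^2.$$

With $y=e^{-i\omega t}x_1$, we have $g=|\dot y|^2+|y|^2$. The minimum of $\int_0^1g\,dt$ subject to $x_1(0)=a$ and $x_1(1)=b$ is therefore

$$\Psi(a,b)=\frac{\cosh1\,(|a|^2+|b|^2)-2\operatorname{Re}(e^{-i\omega}\bar ab)}{\sinh1}.$$

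Put $\alpha=\coth1-\theta$ and $\beta=e^{-i\omega}/\sinh1-\theta$. Then

$$\Psi(a,b)-\theta|b-a|^2=\alpha(|a|^2+|b|^2)-2\operatorname{Re}(\beta\bar ab),\qquad\alpha^2-|\beta|^2=1-\theta/\theta_*.\tag{19}$$

If $\theta>\theta_*$, then $\alpha<|\beta|$ and $\beta\ne0$. Join the values $x_1(t_k)=(\bar\beta/|\beta|)^k$ by minimizers. The resulting trajectory is bounded and receives the supply $2(\alpha-|\beta|)<0$ in each period. This contradicts (2) and (3).

If $\theta\le\theta_*$, then $\alpha>0$ and the form in (19) is nonnegative. Take

$$P_h[x]=\kappa|x_1|^2+\theta|x_1-x_2|^2,\qquad P_0[x]=\kappa|x_1|^2+\max_b\big(\theta|b-x_2|^2-\Psi(x_1,b)\big).$$

The maximum is finite because $\alpha>0$, and (2) holds by construction. The maximum is nonpositive when $x_1=x_2$, which gives (3).

Finally, let $\theta=0$ and $\varepsilon_0=1/(11\Omega^2)$, and take

$$P_h[x]=\kappa|x_1|^2+\varepsilon_0(3|x_1|^2+|x_2|^2),\qquad P_0[x]=\kappa|x_1|^2+2\varepsilon_0|x_2|^2.$$

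Then (3) holds with equality for $N=-\varepsilon_0I$. Inequality (2) for $M_\omega-\varepsilon_0I$ reduces to

$$3\varepsilon_0|x_1(1)|^2+\varepsilon_0\int_0^1(|x_1|^2+|w|^2)\,dt\le\int_0^1g\,dt.$$

This holds because $3|b|^2\le7\Psi(a,b)$ and $|x_1|^2+|w|^2\le(3+\omega^2)g\le4\Omega^2g$. So $(M_\omega,N_0)$ has margin $\varepsilon_0$. The second claim follows by taking the convex combination of this supply and $(M_\omega,N_{\theta/(1-\delta)})$ with weights $\delta$ and $1-\delta$. $\square$

### 4.2 The Lower Bound

We use quantifier elimination in the following form (Basu et al. 2006, Theorem 14.16). Project the zero set of a real polynomial of degree at most four in $j+2$ variables onto the first two coordinates. The image is a Boolean combination of sign conditions on $2^{O(j)}$ polynomials of degree $2^{O(j)}$.

**Theorem 4.1.** *There is an absolute constant $\underline c>0$ such that, for all $0<\varepsilon\le\mu\le1/3$, every $(\mu,\varepsilon)$-test for system (18) has size at least*

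$$\underline c\,\big(\log(1/\mu)+\log\log(1/\varepsilon)\big).$$

*In particular, the cone $\mathcal D$ of this system is not an LMI set.*

**Proof.** In this proof, $c$ denotes absolute constants. Let $\mathcal T$ be a test of size $s$. Then $s\ge1$, since some supplies must be rejected. For $\Omega\ge1$, define

$$\mathcal S=\{(\omega,\theta):(3\Omega^2)^{-1}(M_\omega,N_\theta)\in\mathcal T\}.$$

The auxiliary variables $y$ act only through the $s$ matrix entries, so we may assume there are at most $s$ of them. Feasibility of the LMIs is equivalent to solvability of

$$\sum_i\|L_i-Y_iY_i^\top\|_F^2=0$$

in $y$ and square matrices $Y_i$. This equation has degree at most four in $(\omega,\theta,y,Y_i)$. Eliminate the at most $2s$ quantified variables and multiply the nonzero polynomials that result. We obtain a nonzero polynomial $p(\omega,\theta)$, of degree at most $D=\lceil2^{cs}\rceil$, that vanishes on the boundary of $\mathcal S$.

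For $0\le\omega\le\Omega$ and $0\le\theta\le\theta_*(\omega)$, both $\|M_\omega\|$ and $\|N_\theta\|$ are at most $3\Omega^2$. Suppose that $3\Omega^2\mu\le1$ and $33\Omega^4\varepsilon\le\delta<1$. Lemma 4.1 then gives, for $\omega\in[0,\Omega]$,

$$0\le\theta\le(1-\delta)\theta_*(\omega)\ \Rightarrow\ (\omega,\theta)\in\mathcal S,\qquad\theta>\theta_*(\omega)\ \Rightarrow\ (\omega,\theta)\notin\mathcal S.\tag{20}$$

*The term $\log(1/\mu)$.* Let $\mu\le1/66$, and choose $\Omega=(66\mu)^{-1/4}$ and $\delta=1/2$. Pick $\theta\in[1/4,1/2]$ such that $p(\cdot,\theta)\not\equiv0$. By (20), the point $(j\pi,\theta)$ with $0\le j\pi\le\Omega$ lies in $\mathcal S$ exactly when $j$ is even. Hence $p(\cdot,\theta)$ has at least $\lfloor\Omega/(2\pi)\rfloor$ zeros. This number is at most $D$, so $\log(1/\mu)\le cs$. For $\mu>1/66$, the same inequality follows from $s\ge1$.

*The term $\log\log(1/\varepsilon)$.* We may similarly assume that $\delta:=33\varepsilon\le1/8$. Choose $\Omega=1$. By (20), for every $\omega\in[0,1]$ the polynomial $p(\omega,\cdot)$ has a zero in $[(1-\delta)\theta_*,\theta_*]$.

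Substitute $\theta=\sinh1/(2(\cosh1-u))$ and clear denominators. This gives a nonzero polynomial $\tilde p(\omega,u)$ of degree at most $D$ in each variable. For every $\omega\in[0,1]$, it vanishes at some $u$ with $|u-\cos\omega|\le3\delta$. Scale $\tilde p$ so that its largest coefficient has modulus one, and let $f(\omega)=\tilde p(\omega,\cos\omega)$.

Then $|f|\le\varepsilon e^{cD}$ on $[0,1]$, and $|f|\le e^{cD}$ on the complex disc $|\omega|\le2$. The two-constants theorem and Cauchy's estimates give

$$|f^{(j)}(0)|\le j!\,\varepsilon^\vartheta e^{cD}\qquad(j\ge0).\tag{21}$$

The functions $\omega^a\cos^b\omega$, $0\le a,b\le D$, are linearly independent. They are annihilated by $\prod_{|l|\le D}(d/d\omega-il)^{D+1}$, an operator of order $K=(2D+1)(D+1)$. The linear map from the coefficients of $\tilde p$ to $(f^{(j)}(0))_{j<K}$ is therefore injective.

The matrix of this map has integer entries, of modulus at most $K!\,e^{cD}$. Choose a nonsingular square submatrix of order $(D+1)^2$. Its determinant has modulus at least one, so Cramer's rule and (21) give

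$$1\le\varepsilon^\vartheta e^{cD^5}.$$

Thus $\log\log(1/\varepsilon)\le cs$. Adding the two bounds proves the first claim.

If $\mathcal D$ were an LMI set, it would be a test of fixed size for all $\varepsilon$, which contradicts this bound. $\square$

### 4.3 Special Cases: Synthesis and the $\mathcal H_\infty$ Norm

System (18) can be viewed as a generalized plant whose control input has no effect. Hence there is also no exact synthesis LMI, valid for all plants, that is affine in the supply.

The feasible values of a single gain form a half-line, so the lower bound says nothing about one gain in isolation. Two gains already rule out an exact LMI. For (18), take

$$s_c=|w|^2-(1-\sigma^2)|z_c|^2,\qquad s_d=-\theta|z_d|^2,\qquad0<\sigma<1.$$

The proof of the first claim of Lemma 4.1 applies with $g=|\dot x_1|^2+\sigma^2|x_1|^2$, $\kappa=1$, $\alpha=\sigma\coth\sigma-\theta$ and $\beta=\sigma/\sinh\sigma-\theta$. The criterion $\alpha\ge|\beta|$ becomes

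$$\theta\le\tfrac\sigma2\coth\tfrac\sigma2.$$

The right side has infinitely many complex poles and is therefore not algebraic. So the trade-off between the continuous-time and discrete-time gains is not semialgebraic, and it is not an LMI set.

## 5 Conclusion

We have determined, up to system-dependent constants, the worst-case size of dissipativity tests for LPJF systems that are affine in the supply. The single LMI of Spin and Donkers cannot in general be replaced by an exact supply-affine one. For normalized supplies with input weight at least $\mu$ and margin $\varepsilon\le\mu$, a size of order $\log(1/\mu)+\log\log(1/\varepsilon)$ suffices for every system and is necessary for one with four states. Keeping the input weight bounded away from zero thus reduces the worst-case size exponentially, from $\log(1/\varepsilon)$ to $\log\log(1/\varepsilon)$. We have not addressed the optimal dependence on the state dimension or the efficient computation of the LMI coefficients.

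## References

Basu, S., Pollack, R. & Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry*, 2nd edn, Springer.

Borwein, J. M. & Borwein, P. B. (1984), 'The arithmetic-geometric mean and fast computation of elementary functions', *SIAM Review* 26.

Brent, R. P. (1976), 'Fast multiple-precision evaluation of elementary functions', *Journal of the ACM* 23.

Briat, C. (2013), 'Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints', *Automatica* 49. arXiv:1304.1998.

Fawzi, H. & Safey El Din, M. (2018), 'A lower bound on the positive semidefinite rank of convex bodies', *SIAM Journal on Applied Algebra and Geometry* 2.

Fawzi, H., Saunderson, J. & Parrilo, P. A. (2019), 'Semidefinite approximations of the matrix logarithm', *Foundations of Computational Mathematics* 19. arXiv:1705.00812.

Geromel, J. C. (2023), *Differential Linear Matrix Inequalities*, Springer.

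Gouveia, J., Parrilo, P. A. & Thomas, R. R. (2013), 'Lifts of convex sets and cone factorizations', *Mathematics of Operations Research* 38.

Heemels, W. P. M. H., Donkers, M. C. F. & Teel, A. R. (2013), 'Periodic event-triggered control for linear systems', *IEEE Transactions on Automatic Control* 58.

Helton, J. W. & Nie, J. (2010), 'Semidefinite representation of convex sets', *Mathematical Programming* 122.

Holicki, T. & Scherer, C. W. (2019), 'Stability analysis and output-feedback synthesis of hybrid systems affected by piecewise constant parameters via dynamic resetting scalings', *Nonlinear Analysis: Hybrid Systems* 34.

Lasserre, J. B. (2009), 'Convexity in semialgebraic geometry and polynomial optimization', *SIAM Journal on Optimization* 19.

Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge University Press.

Spin, L. M. & Donkers, M. C. F. (2023), 'Sampled-data controller synthesis using dissipative linear periodic jump-flow systems with design applications'. arXiv:2304.01878.

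Van Loan, C. F. (1978), 'Computing integrals involving the matrix exponential', *IEEE Transactions on Automatic Control* 23.

Willems, J. C. (1972), 'Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates', *Archive for Rational Mechanics and Analysis* 45.
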